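# WHAT CURRENT FORECASTS ARE WORTH: MINIMAX TRACKING OF CHANGING EXPERT RELIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble can weight experts by their track records, by how their current forecasts compare with one another, or by both. We determine what each source of information is worth when reliability changes over time. The $N$ experts are independent and unbiased, and their variances are unknown, unbounded and time-varying. The benchmark uses the true inverse-variance weights in every period, and regret is measured in units of its variance. If these weights travel a total distance $V$ in $T$ periods and no expert dominates, the minimax regret is of order $T^{1/3}V^{2/3}$, up to lower-order terms. This rate has no factor of $N$ and no logarithm. A winsorized ensemble attains it without knowing $V$ and without observing any outcome. Weights that use only one of the two sources incur regret of order $T$. Even when variance ratios are polynomially bounded, the best history-only rate is $\min\{T,\sqrt{NVT}\}$, up to logarithms.

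## 1 INTRODUCTION

Forecast combination has two traditions. One learns weights from past errors (Bates & Granger 1969, Soule et al. 2024). The other ignores the past and limits the influence of extreme current forecasts (Jose & Winkler 2008). Regularized Ensemble Forecasting (REF; Su et al. 2026) joins the two. Online REF (Anonymous 2027) extends it to time series in which expert performance changes.

Both methods perform well empirically, but their guarantees do not explain why. Su et al. (2026) match the convergence rate of the simple mean. Anonymous (2027) obtain $O(\sqrt T)$ regret against fixed weights. They assume constant error moments and accurate historical weights, and they use a diverging penalty that suppresses the current forecasts. The motivating question remains open: *when reliability changes, can the two sources together achieve something that neither achieves alone?*

Three other literatures come close.

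- **Heteroskedastic mean estimation.** With one observation per source, not knowing the variances can cost a polynomial factor (Chierichetti et al. 2014, Liang & Yuan 2020). With two observations at the same variance, it costs only logarithmic factors once the best source is set aside (Compton & Valiant 2024). The variances do not drift.
- **Drifting labelers.** Bonald & Combes (2016) and Mazzetto et al. (2025) track the accuracies of binary labelers without ground truth. They measure drift by the largest change of any labeler, and the errors are bounded.
- **Dynamic regret.** The exponents in $T^{1/3}V^{2/3}$ are familiar from total-variation forecasting and exp-concave online learning (Baby & Wang 2019, 2021). For general exp-concave losses, a polynomial dimension factor is unavoidable (Li et al. 2026).

We make three contributions. First, we construct a policy, online winsorized ensemble forecasting (online WEF), that tracks the period-by-period optimal ensemble at a dimension-free rate. Second, we show that no policy has a better rate, even with noiseless outcomes. Third, we find the rates available from each source alone:

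| Information used for weighting | Variance ratios | Minimax regret |
|---|---|---|
| Current forecasts only | bounded or arbitrary | $\Theta(T)$ |
| History only | arbitrary | $\Theta(T)$ |
| History only | at most $(NT)^2$ | $\widetilde\Theta(\min\{T,\sqrt{NVT}\})$ |
| Both | bounded or arbitrary | $\Theta(T^{1/3}V^{2/3})$ |

Section 4 gives the conditions and parameter ranges.

## 2 ONLINE WEF

### 2.1 Problem Formulation

At period $t=1,\dots,T$, the forecast of expert $i$ and the outcome are
$$x_{t,i}=\mu_t+\sigma_{t,i}z_{t,i},\qquad y_t=\mu_t+\xi_t .$$
The means $\mu_t$ and scales $\sigma_{t,i}>0$ are unknown and deterministic. All the variables $z_{t,i}$ and $\xi_t$ are independent and centered, with $\mathbb Ez_{t,i}^2=1$ and $\mathbb E\xi_t^2<\infty$. This is the common-mean model behind REF, with time-varying variances. Forecast errors are correlated through $\xi_t$.

The *oracle ensemble* and its path length are
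$$\hat y_t^\star=\sum_i w_{t,i}x_{t,i},\qquad w_{t,i}=\frac{\sigma_{t,i}^{-2}}{P_t},\qquad P_t=\sum_i\sigma_{t,i}^{-2},\qquad \sum_{t=2}^T\|\boldsymbol w_t-\boldsymbol w_{t-1}\|_1\le V .$$
The oracle has variance $1/P_t$. Neither $\mu_t$ nor $P_t$ is restricted, so the level and the overall dispersion of the forecasts may jump in every period.

The relative regret of a forecast $\hat y_t$ is
$$r_t=\sup_{\mu_1,\dots,\mu_T}\frac{\mathbb E(y_t-\hat y_t)^2-\mathbb E(y_t-\hat y^\star_t)^2}{1/P_t}=\sup_{\mu_1,\dots,\mu_T}P_t\,\mathbb E(\hat y_t-\mu_t)^2-1 .$$
The cumulative regret is $R_T=\sum_t\min\{1,r_t\}$. The cap is needed because a complete reshuffling of the experts creates a one-observation problem, where every policy can lose a polynomial factor. Theorem 1 also gives an uncapped bound away from such events.

Throughout, $N,T\ge2$, $\Lambda=\log(NT)$ and $\ell=\lceil50\Lambda\rceil$. We write $\Pi_I$ for projection onto an interval $I$.

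### 2.2 Aggregation at Each Period $t$

At the start, each expert receives an independent uniform group label $g(i)\in\mathbb Z/4\mathbb Z$. History supplies two probability vectors: rough weights $\boldsymbol a_t$ and refined prior weights $\boldsymbol s_t$. The current forecasts of group $g$ supply a center $m_{t,g}$ and a squared scale $S_{t,g}$. The aggregate is
$$\tilde y_t=\sum_i s_{t,i}\,\Pi_{I_{t,i}}(x_{t,i}),\qquad I_{t,i}=\Big[m_{t,g(i)+1}\pm C_3\sqrt{\Lambda S_{t,g(i)+1}/a_{t,i}}\Big].\tag{1}$$
This is winsorization in the spirit of Huber (1964), with a narrower interval for a more trusted expert. Section 3 defines $\boldsymbol a_t$, $m_{t,g}$ and $S_{t,g}$.

### 2.3 Online Update of $\boldsymbol s_t$

**Comparing two experts.** Consider a triple $\omega=(t,i,j)$ with $t>2\ell$, and give it *mass* $\nu(\omega)=a_{t,i}a_{t,j}$. Let $g,h$ be the first two groups containing neither $i$ nor $j$. For $k\in\{i,j\}$, set
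$$U_k(L)=\sum_{\tau=t-L}^{t-1}\frac{(x_{\tau,k}-m_{\tau,g})(x_{\tau,k}-m_{\tau,h})}{S_{\tau,g}},\qquad q_L(\omega)=\Pi_{[1/C_1,C_1]}\Big(\frac{a_{t,j}U_j(L)}{a_{t,i}U_i(L)}\Big).$$
The use of two independent references to remove bias is due to Grubbs (1948). The quantity $q_L$ estimates the correction factor
$$\theta(\omega)=\frac{w_{t,i}/a_{t,i}}{w_{t,j}/a_{t,j}} .$$
The window $L$ runs over $2,4,\dots,L_{\max}$, where $L_{\max}$ is the least power of two that is at least $T$. Put $q_1=1$, and put $q_L=1$ if $t-L\le\ell$.

**Choosing the memory.** Doubling the window changes the estimate by $d_L=q_L-q_{L/2}$. Call $n=\lfloor Ld_L^2\rfloor$ the *class* of $\omega$ at level $L$. We *accept* $d_L(\omega)$ if the total mass of triples from periods up to and including $t$ that have class $n$ at level $L$ is at most
$$b_n=C_2Te^{-n/C_2}.$$
Thus changes of a given size are accepted until they become more frequent than noise can explain. Finally,
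$$\hat\theta(\omega)=\Pi_{[1/C_1,C_1]}\Big(1+\sum_{L\text{ accepted}}d_L(\omega)\Big),\qquad s_{t,i}\propto a_{t,i}\sum_ja_{t,j}\,\hat\theta(t,i,j).\tag{2}$$
Comparing nested windows follows Lepski et al. (1997). The budgets are inspired by false-discovery-rate thresholding (Abramovich et al. 2006).

## 3 IMPLEMENTATION DETAILS

### 3.1 Estimating Nuisance Quantities

For $t>\ell$, define pilot weights summing to one by
$$p_{t,i}\propto\max_{j\ne i}\prod_{\tau=t-\ell}^{t-1}|x_{\tau,i}-x_{\tau,j}|^{-2/\ell}.$$
Chierichetti et al. (2014) also use pairwise differences to learn variances.

The center $m_{t,g}$ is the weighted median of the forecasts $x_{t,i}$ in group $g$, with weights $\sqrt{p_{t,i}}$. The squared scale $S_{t,g}$ is the weighted median of $p_{t,i}(x_{t,i}-m_{t,g})^2$ in that group, with weights $p_{t,i}$. For $t>2\ell$, the rough weights are
$$a_{t,i}\propto\prod_{\tau=t-\ell}^{t-1}|x_{\tau,i}-m_{\tau,g(i)+1}|^{-2/\ell}.$$

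A nonunique median is taken to be the midpoint, and a ratio with zero denominator is set to one. If $t\le2\ell$ or a group is empty, $\tilde y_t$ is the simple mean.

### 3.2 A Safeguard

With unbounded variances, even a rare failure can dominate the expected loss. Let $[x_t^\circ,x_t^\circ+D_t]$ be the shortest interval containing six current forecasts. The final forecast is
$$\hat y_t=\Pi_{[x_t^\circ\pm(NT)^7D_t]}(\tilde y_t).\tag{3}$$
It is a convex combination of the current forecasts. With running sums, each period takes $O(N^2\log T)$ operations.

## 4 THEORETICAL PROPERTIES

> **Algorithm 1** Online WEF
>
> Draw the group labels. For $t=1,\dots,T$:
> 1. Compute $\boldsymbol p_t$ and $\boldsymbol a_t$ from past forecasts, and then $\boldsymbol s_t$ by (2).
> 2. Observe the current forecasts and compute $m_{t,g}$ and $S_{t,g}$.
> 3. Output $\hat y_t$ from (1) and (3).

Appendix A states two assumptions. The noises are symmetric and sub-Gaussian, with mild density conditions governed by a constant $B$. No oracle weight exceeds $\eta=c_0/\Lambda$. All constants, including those in the algorithm, depend only on $B$.

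Let $V_t(L)=\sum_{\tau=t-L+1}^t\|\boldsymbol w_\tau-\boldsymbol w_{\tau-1}\|_1$ for $t>L$, and let $V_t(L)=\infty$ otherwise. Call period $t$ *calm* if $V_t(2\ell)\le c_1$.

**Theorem 1.** *Under Assumptions 1 and 2, online WEF satisfies*
$$R_T\le C\Gamma,\qquad \Gamma:=T^{1/3}V^{2/3}+V\Lambda^2+\Lambda^4 .$$
*Moreover, at most $C(1+V)\Lambda$ periods are not calm, and the uncapped regrets satisfy $\sum_{t\text{ calm}}\max\{r_t,0\}\le C\Gamma$.*

A policy is *current-only* if it does not use past forecasts. It is *history-only* if $\hat y_t=\sum_iv_{t,i}x_{t,i}$, where the real weights $v_{t,i}$ sum to one and are chosen before the current forecasts are seen. Every policy may randomize, use past outcomes and know $V$.

**Theorem 2.** *Let the $z_{t,i}$ be standard normal, and let $y_t=\mu_t$, $N\ge3/\eta$ and $1\le V\le T$. For each policy below, there are variances satisfying Assumption 2, with path length at most $V$, for which the stated bound holds.*

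*(i) For any policy, $R_T\ge cT^{1/3}V^{2/3}$, with variance ratios at most $3$.*

*(ii) For any current-only policy, $R_T\ge cT$, with constant variances whose ratios are at most $3$.*

*(iii) For any history-only policy, $R_T\ge T/2$.*

*(iv) For any history-only policy, $R_T\ge c\min\{T,\sqrt{NVT}\}$, with variance ratios at most $(NT)^2$.*

Hence the minimax regret is $\Theta(T^{1/3}V^{2/3})$ whenever $\max\{1,\Lambda^6/\sqrt T\}\le V\le T/\Lambda^6$. In this range, outcomes cannot improve the rate, while current forecasts are indispensable. In Appendix D, Proposition 1 shows that (iv) is tight up to logarithms. Proposition 2 shows that the online REF objective does not attain the optimal rate.

**Remark 1.** *For constant variances, Theorem 1 gives regret $O(\Lambda^4)$ with no assumption on the accuracy of prior weights. The $O(\sqrt T)$ bound of Anonymous (2027) is in a different regime: it fixes $N$ and compares with the best weights in hindsight, whereas we need $N\gtrsim\log T$ and compare with the population optimum.*

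**Remark 2.** *Li et al. (2026) obtain the optimal exp-concave rate $\widetilde O(N+N^{1/3}T^{1/3}V_2^{2/3})$ for Euclidean path length $V_2$. If all variances are of order one, then $1/P_t\asymp1/N$, and we may take $V=\sqrt N\,V_2$. Our leading term for excess squared loss over calm periods is then $N^{-2/3}T^{1/3}V_2^{2/3}$, which is smaller by a factor of $N$. Their result needs no stochastic model. Our gain comes from independence across experts.*

## 5 DISCUSSION

The two sources of information do different jobs. History identifies the precise experts, and current forecasts expose those who have just stopped being precise. A history-only policy can lose a whole period when an expert of weight $1/N$ deteriorates. After winsorization, the loss is of order $1/N$, up to logarithms.

The study is theoretical, and the constants in the policy were chosen for the proofs rather than for practice. Biased experts, dependence beyond the common shock, and the sharp form of the two lower-order terms remain open.

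# APPENDIX

Appendix A gives the assumptions. Appendices B and C prove Theorems 1 and 2. Appendix D treats history-only weights and online REF.

## A TECHNICAL ASSUMPTIONS

**Assumption 1.** *The $z_{t,i}$ are independent and symmetric, with unit variance. Each has a density bounded by $B$, satisfies $\mathbb E\exp(z_{t,i}^2/B^2)\le2$, and has $\Pr(|z_{t,i}|\le u)\ge u/B$ for $0\le u\le1$.*

**Assumption 2.** *We have $\max_{t,i}w_{t,i}\le\eta=c_0/\Lambda$, where $c_0\le1/32$ is a small constant depending on $B$.*

The noise laws may differ across experts and periods. The standard normal law qualifies with $B=2$.

Below, $c$ and $C$ are positive constants that may change from line to line. We fix $c_1\le1/64$, $c_0$, $C_1$, $C_2$ and $C_3$ in that order. Let $\mathcal F_t$ be generated by the noises $z$ through period $t$.

Call $t$ *regular* if $V_t(\ell)\le c_1$. Call expert $i$ *stable* at $t$ if $w_{\tau,i}$ varies by at most a factor of two over $t-\ell\le\tau\le t$. Let $\mathcal S_t$ be the set of stable experts, and let $\bar w_{t,i}$ be the maximum of $w_{\tau,i}$ over this window. Directly from the definitions,
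$$\sum_i\bar w_{t,i}\le1+V_t(\ell),\qquad\sum_{i\notin\mathcal S_t}\bar w_{t,i}\le2V_t(\ell),\qquad\sum_{t>L}V_t(L)\le LV.\tag{4}$$

## B PROOF OF THEOREM 1

The policy commutes with a separate increasing affine transformation of each period's forecasts. We may therefore assume that $\mu_t=0$ and $P_t=1$, so that $x_{t,i}=z_{t,i}/\sqrt{w_{t,i}}$.

By Hoeffding's inequality, with probability at least $1-4Te^{-1/(32\eta)}$, every group has oracle weight at least $1/8$ in every period. Lemmas 2–4 condition on such a partition. For other partitions, the events $A_t$ and $\Omega$ below are defined to be empty. The bound on $\Pr(\Omega^c)$ then also holds unconditionally.

**Lemma 1.** *Let $Y_1,\dots,Y_\ell$ be adapted, with conditional densities and conditional second moments bounded by a constant. With probability at least $1-2e^{-\ell}$, we have $c\le\prod_\tau|Y_\tau|^{2/\ell}\le C$.*

*Proof.* Both conditional moments $\mathbb E[|Y_\tau|^{\pm1/2}\mid\text{past}]$ are at most a constant $K$. By Markov's inequality, $\Pr(\prod_\tau|Y_\tau|^{\pm1/2}>(eK)^\ell)\le e^{-\ell}$. ∎

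**Lemma 2.** *There are a number $H=C\sqrt\Lambda$, variables $(m'_{t,g},S'_{t,g})$ for regular $t$, events $A_t$ for calm $t$, and an event $\Omega$ with $\Pr(\Omega^c)\le C(NT)^{-40}$, such that the following hold.*

*(a) The pair $(m'_{t,g},S'_{t,g})$ depends only on the noises of periods $t-\ell,\dots,t-1$ and the period-$t$ noises of group $g$. We have $c\le S'_{t,g}\le C$ and $|m'_{t,g}|\le H$. Given $\mathcal F_{t-1}$, the variable $m'_{t,g}$ is symmetric, and $\Pr(|m'_{t,g}|>u\mid\mathcal F_{t-1})\le2e^{-cu^2}$.*

*(b) The event $A_t$ belongs to $\mathcal F_{t-1}$. On it, $a_{t,i}\le C\bar w_{t,i}$ for all $i$, and $a_{t,i}\ge cw_{t,i}$ for $i\in\mathcal S_t$.*

*(c) On $\Omega$, all the events $A_t$ hold, all primed variables equal their unprimed versions, and all $|z_{t,i}|\le H$.*

*Proof.* Fix a regular $t$ and omit it from subscripts.

**Pilot weights.** Apply Lemma 1 to the standardized differences $x_{\tau,i}-x_{\tau,j}$, whose densities are at most $\sqrt2B$. We obtain an event $E_t$, determined by the preceding $\ell$ periods, with probability at least $1-N^2e^{-\ell}$. On it, for all $i\neq j$,
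$$\prod_\tau|x_{\tau,i}-x_{\tau,j}|^{-2/\ell}\asymp\prod_\tau\min\{w_{\tau,i},w_{\tau,j}\}^{1/\ell}.$$
Let $j^*$ be a stable expert of largest weight $w_{t,j^*}$, and put $\mathcal A=\mathcal S_t\setminus\{j^*\}$. The right side is always at most $\bar w_i$. For $i\in\mathcal A$ and $j=j^*$, it is at least $w_i/2$.

By (4), $w(\mathcal A)\ge1-2c_1-\eta\ge15/16$, so the normalizing constant of $\boldsymbol p$ is of order one. Thus, on $E_t$,
$$p_i\le C\bar w_i\ \text{ for all }i,\qquad p_i\ge cw_i\ \text{ for }i\in\mathcal A,\qquad p(\mathcal A^c)\le C(c_1+\eta).$$
These constants do not depend on $c_0$ or $c_1$. Each group $G$ satisfies $w(\mathcal A\cap G)\ge1/16$.

**Centers.** Condition on $\mathcal F_{t-1}$, with $E_t$ holding, and let $0<u\le\eta^{-1/2}$. If $m_g>u$, then $\sum_{i\in G}\sqrt{p_i}\,\mathrm{sign}(x_i-u)\ge0$. By symmetry and Assumption 1, this sum has mean
$$-\sum_{i\in G}\sqrt{p_i}\,\Pr(|z_i|\le u\sqrt{w_i})\le-cu\,w(\mathcal A\cap G)\le-cu .$$
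Since $\sum_ip_i=1$, Hoeffding's inequality and symmetry give $\Pr(|m_g|>u)\le2e^{-cu^2}$. Choose $H=C\sqrt\Lambda$ so that both $2e^{-cH^2}$ and $\Pr(|z_i|>H)$ are at most $(NT)^{-45}$.

**Scales.** Choose $\alpha\in(0,1)$, depending only on $B$, such that $\Pr(\alpha\le|z_i|\le1/\alpha)\ge0.9$. Take $c_0$ small enough that $H\sqrt\eta\le\alpha/2$.

Since $\sum_ip_i^2\le C\eta$, Hoeffding's inequality shows that, with probability at least $1-e^{-c/\eta}$, the experts in $\mathcal A\cap G$ with $\alpha\le|z_i|\le1/\alpha$ have $p$-mass at least $0.8\,p(\mathcal A\cap G)$. For small $c_1$ and $c_0$, this exceeds $p(G)/2$. If also $|m_g|\le H$, each of these experts satisfies
$$p_i(x_i-m_g)^2=\frac{p_i}{w_i}\,(z_i-\sqrt{w_i}\,m_g)^2\in[c,C].$$
Hence $S_g\in[c,C]$.

On $E_t$, define $m'_g$ and $S'_g$ by projecting $m_g$ onto $[-H,H]$ and $S_g$ onto $[c,C]$. Off $E_t$, set them to $0$ and $1$. This proves (a).

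**Rough weights.** If $t$ is calm, the periods $t-\ell,\dots,t$ are regular. By (a), Lemma 1 applies to
$$Y_\tau=z_{\tau,i}-\sqrt{w_{\tau,i}}\,m'_{\tau,g(i)+1},\qquad t-\ell\le\tau<t.$$
Let $A_t$ be the event that its conclusion holds for every $i$ and that $m'=m$ in those periods. On $A_t$, the unnormalized rough weight is of order $\prod_\tau w_{\tau,i}^{1/\ell}$. Together with (4), this gives (b).

Define $\Omega$ by the conditions in (c). For small $c_0$, a union bound gives the stated probability. ∎

Call $\omega=(t,i,j)$ *$1$-good* if $t$ is calm and $i,j\in\mathcal S_t$. By Lemma 2(b), we can fix $C_1$ so that $\theta(\omega)\in[1/C_1,C_1]$ on $A_t$ for all such triples.

For $L\ge2$, call $\omega$ *$L$-good* if it is $1$-good, $V_t(L+\ell)\le c_1$, and
$$|w_{\tau,k}-w_{t,k}|\le w_{t,k}/\sqrt L\qquad\text{for }k\in\{i,j\}\text{ and }t-L\le\tau\le t.\tag{5}$$
These are deterministic properties. An $L$-good triple is $L/2$-good, and no triple is $L_{\max}$-good.

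By (4), at most $C(1+V)(L+\ell)$ periods are not calm or have $V_t(L+\ell)>c_1$. In any other period, the experts violating (5) have total oracle weight at most $\sqrt L\,V_t(L)$. Using (4) and Lemma 2(b), we conclude that on $\Omega$,
$$\sum_{\omega\text{ not }L\text{-good}}\nu(\omega)\le C'M_L,\qquad M_L:=\min\{T,\ (1+V)\ell+L+VL^{3/2}\}.\tag{6}$$
The same bound holds with $w_{t,i}w_{t,j}$ in place of $\nu(\omega)$.

**Lemma 3.** *If $\omega$ is $L$-good, then $\sqrt L\,|q_L(\omega)-\theta(\omega)|\le Z_L(\omega)$ on $\Omega$. Here $Z_L(\omega)$ depends only on the noises of periods $t-L-\ell,\dots,t-1$, and $\Pr(Z_L>u)\le Ce^{-cu^2}$.*

*Proof.* Take $Z_1=C_1$. For $L\ge2$, every period $\tau\in[t-L,t-1]$ is regular. For $k\in\{i,j\}$, put
$$\zeta_{\tau,k}=(z_{\tau,k}-\sqrt{w_{\tau,k}}\,m'_{\tau,g})(z_{\tau,k}-\sqrt{w_{\tau,k}}\,m'_{\tau,h})-1,\qquad W_k=\frac1{\sqrt L}\sum_{\tau=t-L}^{t-1}\frac{w_{t,k}}{w_{\tau,k}}\,\frac{\zeta_{\tau,k}}{S'_{\tau,g}} .$$
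Given $\mathcal F_{\tau-1}$ and the period-$\tau$ noises of group $g$, the variables $z_{\tau,k}$ and $m'_{\tau,h}$ are independent and centered. So $\zeta_{\tau,k}$ has conditional mean zero, and the summands of $W_k$ are martingale differences.

By Lemma 2(a) and (5), each summand has conditional tail at most $Ce^{-cu}$. Its conditional moment generating function is therefore at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound gives $\Pr(|W_k|>u)\le2e^{-cu^2}$ for $u\le\sqrt L$.

Let $F=\sum_\tau1/S'_{\tau,g}\ge cL$. On $\Omega$, condition (5) yields
$$w_{t,k}U_k(L)=F(1+e_k),\qquad|e_k|\le C(1+|W_k|)/\sqrt L .$$
Before projection, $q_L$ thus equals $\theta(1+e_j)/(1+e_i)$. If $|e_i|\le1/2$, then $|q_L-\theta|\le C(|e_i|+|e_j|)$. Otherwise the same bound follows from $|q_L-\theta|\le C_1$. We may take $Z_L=C\min\{\sqrt L,\,1+|W_i|+|W_j|\}$. ∎

**Lemma 4.** *Let $Q_t=\sum_{i\in\mathcal S_t}s_{t,i}^2/w_{t,i}$. Then $Q_t\le C$ on $A_t$, and*
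$$\sum_{t\text{ calm}}\mathbb E\big[\mathbf 1_{A_t}(Q_t-1)_+\big]\le C\Gamma .$$

*Proof.* The first claim follows from $s_{t,i}\le C_1^2a_{t,i}$ and Lemma 2(b). For the second, define the seminorm
$$\|f\|^2=\mathbb E\Big[\mathbf 1_\Omega\sum_{\omega\ 1\text{-good}}\nu(\omega)f(\omega)^2\Big].$$
We first show that $\|\hat\theta-\theta\|^2\le C\Gamma$.

**Decomposition.** Let $L^\circ(\omega)$ be the largest level at which $\omega$ is good. Call the decision on $d_L(\omega)$ *wrong* if it rejects an $L$-good triple or accepts one that is not $L$-good. Put $f_L=|d_L|\mathbf 1\{\text{wrong}\}$. Since $q_{L^\circ}=1+\sum_{2\le L\le L^\circ}d_L$, on $\Omega$ we have
$$|\hat\theta-\theta|\le|q_{L^\circ}-\theta|+\sum_Lf_L .$$
On $\Omega$, every $1$-good triple satisfies $\nu(\omega)\le Cw_{t,i}w_{t,j}$. A triple with $L^\circ=L/2$ is not $L$-good. Lemma 3 and (6) therefore give
$$\|q_{L^\circ}-\theta\|^2\le C\sum_LM_L/L.$$

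**One level.** Fix $L$. On $\Omega$, the mass of $L$-good triples of class $n$ is at most
$$Y_n=C\sum_{\omega\ L\text{-good}}w_{t,i}w_{t,j}\,\mathbf 1\{(Z_L+\sqrt2Z_{L/2})^2\ge n\}.$$
By Lemma 3, $\mathbb EY_n\le CTe^{-cn}$. Fix $C_2$ so that $\mathbb EY_n\le b_n/4$ for all $n$.

Each period contributes at most $C$ to $Y_n$, and contributions at least $L+\ell$ periods apart are independent. Hence $\operatorname{Var}Y_n\le C(L+\ell)b_n$. When $Y_n>b_n/2$, the deviation $Y_n-\mathbb EY_n$ is at least both $Y_n/2$ and $b_n/4$. Therefore
$$\mathbb E\big[Y_n\mathbf 1\{Y_n>b_n/2\}\big]\le8\operatorname{Var}(Y_n)/b_n\le C(L+\ell).\tag{7}$$

Let $n_0$ be the least $n\ge0$ with $b_n\le2C'M_L$. Then $n_0+1\le C\log(eT/M_L)\le C\Lambda$. A triple of class $n$ has $d_L^2\le(n+1)/L$. The wrong decisions fall into three sets.

- *Classes $n\ge n_0$.* The accepted mass is at most $b_n$ by construction, and the expected good mass is at most $b_n$. These classes contribute at most $\sum_{n\ge n_0}2(n+1)b_n/L\le C(n_0+1)M_L/L$.
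- *Wrong acceptances with $n<n_0$.* By (6), these contribute at most $C'n_0M_L/L$.
- *Wrong rejections with $n<n_0$.* A rejection requires $Y_n+C'M_L>b_n$, and hence $Y_n>b_n/2$. By (7), these contribute at most $Cn_0^2(L+\ell)/L$.

Writing $\psi(M)=M\log(eT/M)\ge M$ for $M\le T$, we obtain
$$\|f_L\|^2\le\frac CL\big\{\psi(M_L)+(L+\ell)\Lambda^2\big\}.$$

**Summing the levels.** The function $M\mapsto\psi(\min\{M,T\})$ is concave and vanishes at zero, so it is subadditive. Also $\psi(M)\le CT(M/T)^{4/5}$. With $L_*=(T/V)^{2/3}$, this gives
$$\psi(M_L)\le C\big\{(1+V)\Lambda^2+L\Lambda+T\min\{1,(L/L_*)^{6/5}\}\big\}.$$
The last term is absent if $V=0$. There are at most $C\Lambda$ levels, and summing geometric series on either side of $L_*$ gives
$$\sum_LL^{-1/2}\min\{1,(L/L_*)^{3/5}\}\le CL_*^{-1/2}.$$
By the triangle inequality,
$$\|\hat\theta-\theta\|\le C\big\{\sqrt{1+V}\,\Lambda+\Lambda^2+\sqrt{T/L_*}\big\}\le C\sqrt\Gamma .$$

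**From ratios to weights.** Fix a calm $t$ and work on $\Omega$. Put
$$\beta=V_t(\ell),\qquad u_i=a_i\sum_ja_j\hat\theta(t,i,j),\qquad\gamma=\sum_{j\in\mathcal S_t}a_j^2/w_j .$$
For stable $i$, we have $a_i\sum_{j\in\mathcal S_t}a_j\theta(t,i,j)=\gamma w_i$. Unstable experts have $a$-mass at most $C\beta$. Since $a_i\le Cw_i$ on $\mathcal S_t$, Jensen's inequality gives
$$\sum_{i\in\mathcal S_t}\frac{(u_i-\gamma w_i)^2}{w_i}\le C(\Delta_t+\beta^2),\qquad\Delta_t:=\sum_{i,j\in\mathcal S_t}a_ia_j(\hat\theta-\theta)^2 .$$
The minimum of the left side over all real $\gamma$ is $\sum_{\mathcal S_t}u_i^2/w_i-u(\mathcal S_t)^2/w(\mathcal S_t)$. Since $s_i\le u_i/u(\mathcal S_t)$ and $u(\mathcal S_t)\ge c$,
$$Q_t\le\frac1{w(\mathcal S_t)}+C(\Delta_t+\beta^2)\le1+C(\Delta_t+\beta).$$
Sum over calm $t$, using (4) and $\sum_t\mathbb E[\mathbf 1_\Omega\Delta_t]=\|\hat\theta-\theta\|^2$. The events $A_t\setminus\Omega$ add at most $CT\Pr(\Omega^c)\le C$. ∎

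**Lemma 5.** *For every $t$, we have $\mathbb E\hat y_t^2\le\mathbb E[\mathbf 1_\Omega\tilde y_t^2]+C/T$.*

*Proof.* Omit $t$, and put $K=(NT)^7$ and $\Xi=|x^\circ|/D$. By Assumption 2, at least six experts have $w_i\ge1/(2N)$. Hence $\mathbb ED^8\le CN^4$.

Take any six experts, let $\rho$ be the range of their forecasts, and let $i$ have the largest weight among them. The other five forecasts have densities at most $B\sqrt{w_i}$. So $\Pr(\sqrt{w_i}\,\rho\le u\mid z_i)\le(2Bu)^5$, which implies $\mathbb E(|x_i|/\rho)^4\le C$. Summing over all sets of six gives $\mathbb E\Xi^4\le CN^6$.

If $\Xi\le K$, the interval in (3) contains zero, so $|\hat y|\le\min\{|\tilde y|,2KD\}$. Otherwise $|\hat y|\le2\Xi D$. Thus
$$\mathbb E\hat y^2\le\mathbb E[\mathbf 1_\Omega\tilde y^2]+4K^2\,\mathbb E[\mathbf 1_{\Omega^c}D^2]+4\,\mathbb E[\Xi^3D^2]/K .$$
By Hölder's inequality, the last two terms are at most $CK^2N(NT)^{-20}$ and $CN^{11/2}/K$. Both are at most $C/T$. ∎

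*Proof of Theorem 1.* Fix a calm $t$ and put $\beta=V_t(\ell)\le1$. On $\Omega$, every stable expert satisfies $|x_i-m_{g(i)+1}|\le2H/\sqrt{w_i}$. By Lemma 2, we can fix $C_3$ so that no stable expert is winsorized on $\Omega$.

Let $\rho_i=C_3(\Lambda S'_{g(i)+1}/a_i)^{1/2}$, and define
$$X=\sum_{i\in\mathcal S_t}s_ix_i,\qquad Y=\sum_{i\notin\mathcal S_t}s_i\,\Pi_{[-\rho_i,\rho_i]}(x_i).$$
Shifting an interval by $m$ moves a projection by at most $|m|$. Unstable experts have $s$-mass at most $C\beta$ on $A_t$. Hence $|\tilde y_t-X-Y|\le C\beta H$ on $\Omega$.

Now condition on $\mathcal F_{t-1}$, with $A_t$ holding. For unstable $i$, reversing the sign of $z_{t,i}$ reverses the $i$th term of $Y$. It leaves $X$ unchanged. It also leaves the other terms of the same group unchanged, because their radii come from a different group.

Consequently $X$ and $Y$ are orthogonal, and so are the terms of $Y$ within each of the four groups. Therefore
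$$\mathbb E[(X+Y)^2\mid\mathcal F_{t-1}]\le Q_t+C\Lambda\sum_{i\notin\mathcal S_t}\frac{s_i^2}{a_i}\le Q_t+C\Lambda\beta .$$
The right side is at most $C\Lambda$. Since $\Omega\subseteq A_t$ and $H=C\sqrt\Lambda$,
$$\mathbb E[\mathbf 1_\Omega\tilde y_t^2]\le\mathbb E\big[\mathbf 1_{A_t}(|X+Y|+C\beta H)^2\big]\le\mathbb E[\mathbf 1_{A_t}Q_t]+C\Lambda\beta .$$
Lemma 5 now gives
$$r_t\le\mathbb E\big[\mathbf 1_{A_t}(Q_t-1)_+\big]+C\Lambda V_t(\ell)+C/T .$$
By Lemma 4 and (4), these nonnegative bounds sum to at most $C\Gamma$ over calm periods. By (4), at most $2\ell(1+V/c_1)$ periods are not calm, and each adds at most one to $R_T$. ∎

## C PROOF OF THEOREM 2

Every construction below has weights at most $3/N\le\eta$. When the variances are drawn at random, it suffices to bound the average regret, since some realization is at least as bad.

**Part (i).** Let $L=\lceil(T/V)^{2/3}\rceil$ and $\varepsilon=\delta/\sqrt L$, for a small absolute constant $\delta\le1/2$. Divide time into blocks of length $L$. In each block, draw independent uniform signs $\chi_k$ for $k\le\lfloor N/2\rfloor$. Give experts $2k-1$ and $2k$ the precisions $1+\varepsilon\chi_k$ and $1-\varepsilon\chi_k$. An unpaired expert has precision one.

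Then $P_t=N$, and the path length is at most $2\varepsilon T/L\le V$. The oracle forecast is
$$\hat y^\star_t(\chi)=\bar x_t+\frac\varepsilon N\sum_k\chi_ku_k,\qquad u_k=x_{t,2k-1}-x_{t,2k},$$
where $\bar x_t$ is the simple mean.

Draw the means independently from $\mathcal N(0,\gamma^2)$, and put $\kappa=N\gamma^2/(1+N\gamma^2)$. For fixed variances, the posterior law of $\mu_t$ at forecasting time is $\mathcal N(\kappa\hat y_t^\star,\kappa/N)$. A supremum dominates an average, so Jensen's inequality gives
$$\min\{1,r_t\}\ge\kappa-1+\mathbb E\big[\min\{1,N(\hat y_t-\kappa\hat y_t^\star)^2\}\,\big|\,\text{variances}\big].$$

Let $\mathcal G$ be generated by all the means, the forecasts through $t$, and the policy's randomness. Given $\mathcal G$, draw an independent copy $\chi'$ of the current sign vector $\chi$. Put
$$D=N\{\hat y_t^\star(\chi)-\hat y_t^\star(\chi')\}^2=\frac{\varepsilon^2}N\Big(\sum_k(\chi_k-\chi_k')u_k\Big)^2 .$$
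The forecast $\hat y_t$ is $\mathcal G$-measurable, and the law of $D$ does not depend on $\gamma$. Using $\min\{1,(a+b)^2\}\le2\min\{1,a^2\}+2\min\{1,b^2\}$ and letting $\gamma\to\infty$, we get
$$\mathbb E\min\{1,r_t\}\ge\tfrac14\mathbb E\min\{1,D\}\ge\tfrac14(\mathbb ED-\mathbb ED^2).$$

Given $\mathcal G$, the signs are independent, with variances $1-\tanh^2(\lambda_k/2)\ge1-|\lambda_k|/2$. Here
$$\lambda_k=\varepsilon\sum_\tau\big\{(x_{\tau,2k}-\mu_\tau)^2-(x_{\tau,2k-1}-\mu_\tau)^2\big\}$$
is the log-likelihood ratio from the observed part of the block. Given $\chi_k$, its at most $L$ terms are independent, with means and variances $O(\varepsilon^2)$. Hence $\mathbb E\lambda_k^2\le C\delta^2$.

Since $\mathbb Eu_k^2\ge2$ and $\mathbb Eu_k^4\le C$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[u_k^2\operatorname{Var}(\chi_k\mid\mathcal G)\big]\ge2-C\delta\ge1.$$
Thus $\mathbb ED\ge2\varepsilon^2\lfloor N/2\rfloor/N\ge2\varepsilon^2/3$.

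The sums $\sum_k\chi_ku_k$ and $\sum_k\chi'_ku_k$ have the same centered Gaussian law, with variance at most $CN$. So $\mathbb ED^2\le C\varepsilon^4$. For small $\delta$,
$$\mathbb ER_T\ge T\varepsilon^2/8\ge cT^{1/3}V^{2/3}.$$

**Part (ii).** Use one sign vector for all periods, with $\varepsilon=\delta$. Remove the past forecasts from $\mathcal G$. A current-only forecast is still $\mathcal G$-measurable, and $\lambda_k$ now has a single term. The same argument gives $\mathbb ER_T\ge T\delta^2/8$.

**Part (iii).** Take all means to be zero. History-only weights are independent of the current noises, so
$$r_t\ge\sum_i\frac{\mathbb Ev_{t,i}^2}{w_{t,i}}-1=\sum_i\frac{\mathbb E(v_{t,i}-w_{t,i})^2}{w_{t,i}}\ge0 .\tag{8}$$
The laws of the history under different variances are mutually absolutely continuous. For each $t$, there is therefore an index $i_t$ with $\Pr(v_{t,i_t}\ne0)>0$ under every choice of variances.

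Split the experts into two nearly equal halves. One half, $J$, contains $i_t$ for at least $T/2$ periods. Give the other half variance one. Successively in $t$, give the experts in $J$ a common variance, at least one, so large that $w_t(J)\le V/(2T)$ and, if $i_t\in J$, also $\mathbb Ev_{t,i_t}^2\ge2w_{t,i_t}$. This is possible because the law of $\boldsymbol v_t$ depends only on earlier variances.

The path length is at most $V$, and (8) gives $R_T\ge T/2$.

**Part (iv).** Let $L=2\lceil2\sqrt{T/(NV)}\rceil$. Give $\lfloor N/2\rfloor$ *light* experts variance $L$, and give the others variance one. Each light expert has weight $w_0\in[1/(NL),2/(NL)]$.

In each block of $L$ periods, independently choose a uniform period and a uniform light expert. Raise that expert's variance to $16NL^2\le(NT)^2$ for that period only. In the last block, the chosen period may fall after $T$. Each such spike adds at most $4w_0$ to the path length, for a total of at most $8(T/L+1)/(NL)\le V$.

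Let $t$ lie in the first half of its block. With probability at least $1/2$, the block has had no spike before $t$. Condition on any such sequence of past variances. This fixes the law of $\boldsymbol v_t$, and a spike occurs at $t$ with probability between $1/L$ and $1/2$. There are two cases.

- At least half of the light experts have $\mathbb Ev_{t,i}^2<w_0^2/4$. Each of them has $\mathbb E(v_{t,i}-w_0)^2\ge w_0^2/4$. If no spike occurs, (8) gives $r_t\ge cNw_0\ge c/L$.
- Otherwise, with probability at least $1/(2L)$, a spike hits an expert with $\mathbb Ev_{t,i}^2\ge w_0^2/4$. Since $P_t\ge N/2$, (8) gives $r_t\ge(w_0^2/4)(N/2)(16NL^2)-1\ge1$.

In both cases $\mathbb E\min\{1,r_t\}\ge c/L$. At least $T/2$ periods lie in the first half of their block, so
$$\mathbb ER_T\ge cT/L\ge c\min\{T,\sqrt{NVT}\}.\qquad∎$$

## D HISTORY-ONLY WEIGHTS AND ONLINE REF

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $V\ge1$ is known, and the variance ratios within each period are at most $(NT)^2$. Then some history-only policy has $R_T\le C(\sqrt{\Lambda NVT}+\Lambda^4)$.*

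*Proof.* Let $\rho=\sqrt{\Lambda NV/T}$. If $\rho>1/2$, the claim follows from $R_T\le T$. Otherwise use weights proportional to $s_{t,i}\mathbf 1\{s_{t,i}\ge\rho/N\}$, and equal weights when $\boldsymbol s_t$ is undefined. The discarded mass is at most $\rho$.

Normalize as in Appendix B, and consider a calm period with $V_t(\ell)\le c\rho/N$. On $A_t$, every unstable expert has $s_{t,i}\le CV_t(\ell)<\rho/N$ and is discarded. The conditional risk is then at most $Q_t/(1-\rho)^2\le Q_t+C\rho$. Off $A_t$, it is at most $\max_i1/w_{t,i}\le N^3T^2$, and $\Pr(A_t^c)\le C(NT)^{-40}$.

By (4), there are at most $C\Lambda(1+NV/\rho)$ other periods. Lemma 4 therefore gives $R_T\le C(\Gamma+\rho T)$. Finally, $\Gamma\le2\rho T+\Lambda^4$, because $N\ge\Lambda$ and $\rho\le1/2$. ∎

Online REF minimizes
$$f\Big(\sum_iv_i^2(x_{t,i}-\bar x_t)^2\Big)+\lambda\|\boldsymbol v-\boldsymbol s\|_2^2+\kappa\|\boldsymbol v-\boldsymbol v_{t-1}\|_2^2$$
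over the simplex, where $f(u)$ is $u$, $\log u$ or $\log(\sigma^2+u)$.

**Proposition 2.** *Suppose $\lambda>0$, $\kappa\ge0$, $\sigma^2\ge0$ and the probability vector $\boldsymbol s$ are determined by the past. In the setting of Theorem 2, online REF has $R_T=T$ for some variances with arbitrarily small path length.*

*Proof.* Give experts $2,\dots,N$ variance one. Fix the past and the current noises, and let $\sigma_{t,1}\to\infty$. After rescaling or subtracting a constant, the objective converges uniformly on the simplex. The limit is either $\sum_ik_iv_i^2$, or $\log\sum_ik_iv_i^2$ plus the two penalties, where all $k_i>0$.

At a point with $v_1=0$, the partial derivative of the limit in $v_1$ is nonpositive. Some positive coordinate satisfies $v_i\ge(\lambda s_i+\kappa v_{t-1,i})/(\lambda+\kappa)$, and its partial derivative is positive. Moving weight from $i$ to $1$ lowers the limit, so no minimizer has $v_1=0$.

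By compactness, the weight of expert 1 stays bounded away from zero as $\sigma_{t,1}\to\infty$. The forecast error therefore diverges almost surely, and Fatou's lemma gives $r_t\to\infty$. Choosing the $\sigma_{t,1}$ successively large makes every $r_t\ge1$ and the path length as small as desired. ∎
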